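# Sampling Long Streams of Disjoint Pulses: 2(S+F−1) Measurements Are Necessary, and (2+ε)(S+F−1) High-Precision Ones Suffice in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pulse stream is a length-$N$ signal obtained by convolving an $S$-sparse spike train with an unknown $F$-sparse pulse. Hegde and Baraniuk proposed acquiring such signals from $O(F+S\log N)$ linear measurements when the pulse has length $F$ and the spikes are at least $\Delta\ge F$ apart. We determine how far this number can be lowered.

(i) If $N\ge 25S^3\Delta$, every real matrix that is injective on these signals has at least $2(S+F-1)$ rows. Generic matrices attain this number.

(ii) For every fixed $\varepsilon>0$, we construct a random integer matrix with at most $(2+\varepsilon)(S+F-1)$ rows and a polynomial-time decoder that, with high probability, recovers all these signals. The decoder also handles pulses with arbitrary unknown support, provided that their copies do not collide and at most one wraps around. The measurements must be read to $\mathrm{poly}(N)$ bits.

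(iii) A uniform constant-factor $\ell_1$ guarantee for streams whose pulses vary in shape requires $\Omega(SF)$ measurements.

## I. INTRODUCTION

For sparse signals, the limit of noiseless sampling is classical. A $K$-sparse vector of length $N\ge 2K$ is determined by $2K$ suitable linear measurements, no smaller number works for all such vectors, and Prony's method performs the recovery in polynomial time. This fact underlies the sampling of streams of pulses of *known* shape [3].

Hegde and Baraniuk [1], [2] considered pulses of *unknown* shape. A stream of $S$ scaled copies of a pulse of length $F$ has sparsity $K=SF$, but only
$$n:=S+F-1$$
continuous degrees of freedom. For separated pulses, they gave a stable embedding with $O(F+S\log N)$ random measurements. They also proposed an alternating recovery algorithm, leaving its convergence under noise and model mismatch open. This paper asks what replaces the number $2K$, and what replaces Prony's method, in their model.

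We make three contributions. First, for long streams the minimum number of real measurements is exactly $2n$, for all $S$ and $F$ (Theorem 1). Counting dimensions does not prove this. Indeed, the statement becomes false if the spikes are confined to multiples of $\Delta$.

Second, $(2+\varepsilon)n$ measurements suffice to recover every stream of disjoint pulses in polynomial time (Theorem 2). Thus efficient decoding costs nothing in the leading constant. The matrix is extremely ill-conditioned, so this result marks a limit of noiseless sampling and is not a practical design.

Third, additive scaling is incompatible with uniform $\ell_1$ robustness to variations in pulse shape (Proposition 1).

That $2n$ generic measurements suffice is a standard dimension count [4], [5]. The closest lower bound is due to Kech and Krahmer [5], who showed that stably injective measurements of *complex* sparse rank-one matrices need $2(s_1+s_2)-2$ rows. Real problems behave differently. Xu [6] proved that the generic count for real low-rank matrices is optimal in certain dimensions, and gave a dimension where it is not. Such lower bounds use varieties of odd degree [6], [7], an idea related to Hopf's theorem on bilinear maps [8]. We use the freedom to shift a pulse to obtain the required parity for all $S$ and $F$.

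On the algorithmic side, Jung and Walk [9] noted that no efficient decoder was known for sparse convolutions at an additive rate. Lee, Li, Junge and Bresler [10] obtained near-additive rates for random dictionaries, under further assumptions on the signals. We know of no published polynomial-time guarantee for all separated pulse streams with $O(S+F)$ measurements. Our decoder reduces a rank-one problem to repeated sparse recovery, as Forbes and Shpilka [11] did for low-rank matrices. Here, however, we do not know which samples form a row or a column of the matrix. Our convex weights come from the staircase degeneration of rank-one matrices [12]. Their random perturbation is in the spirit of the isolation lemma [13].

Section II collects tools, and Section III defines the models. Section IV proves the lower bound. Section V constructs and analyzes the decoder. Section VI treats model mismatch, and Section VII concludes.

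## II. BACKGROUND

Samples are indexed by $\mathbb Z_N=\{0,\dots,N-1\}$.

### A. Intersections modulo two

Let $f,g$ be smooth maps from a closed $d$-manifold $X$ to $\mathbb{RP}^{2d}$. Let $\gamma$ be the first Stiefel–Whitney class of the tautological line bundle, and put $\deg_2 f=\langle f^*\gamma^d,[X]\rangle\in\mathbb Z/2$. If $f$ and $g$ are transversal, then [14]
$$\#\{(p,q):f(p)=g(q)\}\equiv \deg_2f\cdot\deg_2g \pmod 2. \tag{1}$$
Maps with disjoint images count as transversal.

### B. Sign patterns

We use Warren's theorem [15] in the form due to Pollack and Roy [16]. A list of $m\ge n$ real polynomials of degree at most $d$ in $n$ variables takes at most
$$(8edm/n)^n \tag{2}$$
sign vectors in $\{-,0,+\}^m$.

### C. Prony's method with erasures

Let $2\le M\le N$, and let $V$ be the $M\times N$ matrix with entries $V_{lt}=t^l$ for $0\le l<M$. A nonzero at a known position costs one row of $V$, and a nonzero at an unknown position costs two [17]. We need a quantitative version of this fact.

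**Lemma 1.** *There is a polynomial-time algorithm that takes a set $E\subseteq\mathbb Z_N$ with $|E|\le M$ and a rational vector $v$, and returns $\hat r$ with the following property. Suppose that $B$ is disjoint from $E$, that $|E|+2|B|\le M$, and that $r\in\mathbb R^N$ satisfies*
$$\|v-Vr\|_\infty\le\delta,\qquad |r_t|\le\delta\quad(t\notin E\cup B).$$
*Then $\|\hat r-r\|_\infty\le N^{6M}\delta$.*

*Proof.* First suppose that $r$ vanishes outside $E\cup B$, and let $\rho=\|v-Vr\|_\infty$. Define a linear functional on polynomials of degree less than $M$ by $\mathcal L(X^l)=v_l$. Writing $\|q\|_1$ for the sum of the absolute values of the coefficients of $q$, we have
$$\Big|\mathcal L(q)-\sum_t r_tq(t)\Big|\le\rho\|q\|_1 .$$

Put $k=\lfloor (M-|E|)/2\rfloor$ and $\pi=\prod_{t\in E}(X-t)$. By linear algebra, find $p$ of degree at most $k$ with $\|p\|_1=1$ and $\mathcal L(\pi pX^l)=0$ for $0\le l<k$. Let $T$ consist of $k$ positions outside $E$ at which $|p|$ is smallest. For $s\in E\cup T$, return $\hat r_s=\mathcal L(\lambda_s)$, where $\lambda_s$ is the Lagrange polynomial of $s$ on the nodes $E\cup T$. Return zero elsewhere.

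Let $t\in B\setminus T$. The functional $\mathcal L$ vanishes on $\pi p\prod_{s\in B\setminus\{t\}}(X-s)$. Since the nodes are distinct integers, this gives $|r_tp(t)|\le N^M\rho$. Interpolating $p$ on $T\cup\{t\}$ gives
$$1\le(k+1)N^k|p(t)|\le N^M|p(t)|.$$
Hence $|r_t|\le N^{2M}\rho$. Both $\|\lambda_s\|_1$ and $\max_t|\lambda_s(t)|$ are at most $N^M$, so
$$\|\hat r-r\|_\infty\le (N^M+|B|N^{3M})\rho\le N^{4M}\rho .$$

In general, apply this bound to the restriction of $r$ to $E\cup B$, for which $\rho\le(N^M+1)\delta$. ∎

## III. PULSE STREAMS

**Definition 1** ([1]). Let $\mathcal M_{S,F}$ be the set of circular convolutions $x*h$ of real vectors with at most $S$ and $F$ nonzeros, respectively. For $\Delta\ge F$, the *separated model* $\mathcal M^\Delta_{S,F}$ also requires that $h$ be supported in $\{0,\dots,F-1\}$ and that the spikes of $x$ be at circular distance at least $\Delta$ from one another.

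Our decoder works on an intermediate class, in which the copies of the pulse may interleave.

**Definition 2.** Let $x*h\in\mathcal M_{S,F}$, with spike positions $t_1<t_2<\cdots$ and pulse taps $s_1<s_2<\cdots$ in $\{0,\dots,N-1\}$. Spike $i$ *wraps* if $t_i+s_j\ge N$ for some $j$. The stream belongs to $\mathcal D_{S,F}$ if the sums $t_i+s_j$ are distinct modulo $N$ and at most one spike wraps.

All three sets are closed under scaling, and
$$\mathcal M^\Delta_{S,F}\subseteq\mathcal D_{S,F}\subseteq\mathcal M_{S,F}.$$

A stream $z\in\mathcal D_{S,F}$ can be viewed as a complete bipartite graph on its spikes and taps. This graph has at most $n+1$ vertices. We identify the edge $(i,j)$ with the sample $t_i+s_j \bmod N$, whose value is $x_{t_i}h_{s_j}$. The edges are then exactly the nonzero samples. Every cycle $C$ satisfies
$$\prod_{t\in C}z_t^{\sigma_t}=1, \tag{3}$$
where the signs $\sigma_t=\pm1$ alternate along $C$.

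## IV. EXACT EMBEDDING OF PULSE STREAMS

**Theorem 1.** *Let $\Delta\ge F$ and $N\ge25S^3\Delta$. If $\Phi\in\mathbb R^{M\times N}$ is injective on $\mathcal M^\Delta_{S,F}$, then*
$$M\ge 2(S+F-1).$$
*Conversely, almost every matrix with $2(S+F-1)$ rows is injective on $\mathcal M_{S,F}$.*

The proof compares two families of streams that share either no sample or exactly one. In the second case we must make their images cross transversally. The next lemma selects positions where this can be done. Write $\phi_t$ for the columns of $\Phi$, and let $I=\{-F+1,\dots,F-1\}\subset\mathbb Z_N$.

**Lemma 2.** *Under the hypotheses of Theorem 1, suppose that $M\le2n-1$. Then there are points $p_0=0,p_1,\dots,p_{2S-2}$, pairwise at distance at least $2\Delta$, with the following property. The columns indexed by*
$$\Omega_0=I\cup\{p_1,\dots,p_{2S-2}\}$$
*span every column $\phi_t$ with $t$ at distance less than $F$ from some $p_i$.*

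*Proof.* Every vector supported on $I$ is a difference of two single pulses. The columns indexed by $I$ are therefore independent. We work modulo their span, in a space of dimension at most $2S-2$. Let $\langle Y\rangle$ denote the span, in this quotient, of the columns indexed by $Y$.

Let $Y_0$ be the set of points at distance at least $2\Delta$ from $0$. Given $Y_k$, define three sets.

- $Y_k^\circ$ consists of the points $t$ such that all points at distance less than $F$ from $t$ lie in $Y_k$.
- $P_k$ is a maximal subset of $Y_k^\circ$ whose points are pairwise at distance at least $2\Delta$ and whose columns are independent in the quotient.
- $Y_{k+1}$ consists of the points of $Y_k^\circ$ at distance at least $2\Delta$ from $P_k$.

Then $|P_k|\le2S-2$, and maximality gives
$$\langle Y_{k+1}\rangle\subseteq\langle P_k\rangle\subseteq\langle Y_k\rangle .$$
The dimension can drop at most $2S-2$ times. Hence $\langle P_k\rangle=\langle Y_k\rangle$ for some $k\le2S-2$.

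It remains to enlarge $P_k$ to $2S-2$ separated points of $Y_k^\circ$. The complement of $Y_k^\circ$ is covered by at most $1+(2S-2)^2$ arcs, each of length at most $4\Delta+2(k+1)F\le6S\Delta$. Including the neighborhoods of the points already chosen, at most $4S^2$ such arcs are forbidden at any time. They cover at most $24S^3\Delta<N$ points, so another point is always available. ∎

*Proof of Theorem 1.* Suppose that $M\le2n-1$. Put
$$d=n-1,\qquad X=\mathbb{RP}^{S-1}\times\mathbb{RP}^{F-1}.$$
Fix $S$ separated windows of length $F$, and let $z(\alpha,h)$ be the stream equal to $\alpha_ih$ on window $i$. A linear map $\Psi$ into $\mathbb R^{2n-1}$ that annihilates no nonzero stream of this form induces a smooth map
$$f:X\to\mathbb{RP}^{2d},\qquad f([\alpha],[h])=[\Psi z(\alpha,h)].$$
By bilinearity, the tautological bundle pulls back to the tensor product of the tautological bundles of the two factors. Thus $f^*\gamma=\gamma_1+\gamma_2$, and
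$$\deg_2f=\binom{S+F-2}{S-1}\bmod 2. \tag{4}$$

*Case 1: the binomial coefficient is odd.* Take two families of $S$ separated windows that have no sample in common. Let $\Psi$ be $\Phi$ padded with zero rows, and let $f,g$ be the two induced maps. By (1) and (4), their images meet. After rescaling, we obtain two nonzero streams with disjoint supports and equal measurements. This contradicts injectivity.

*Case 2: the binomial coefficient is even.* Take the points of Lemma 2. The first family consists of the windows that *end* at $0,p_1,\dots,p_{S-1}$. The second consists of those that *begin* at $0,p_S,\dots,p_{2S-2}$. The two families share only the sample $0$. Let $\Omega$ be the union of all these windows.

By Lemma 2, the column submatrices $\Phi_\Omega$ and $\Phi_{\Omega_0}$ have the same rank $r$. Also $|\Omega_0|=2n-1$. Take $r$ rows spanning the row space of $\Phi_\Omega$. They remain independent on $\Omega_0$, so we can append $2n-1-r$ coordinate functionals to obtain a map
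$$\Psi:\mathbb R^\Omega\to\mathbb R^{2n-1}$$
that is invertible on $\mathbb R^{\Omega_0}$. Since $\ker\Psi\subseteq\ker\Phi_\Omega$, the map $\Psi$ is injective on the streams supported in $\Omega$.

Let $f,g$ be the maps induced by the two families. By injectivity, a common value comes from a stream belonging to both families. Such a stream is a multiple of the unit impulse at $0$. Hence exactly one pair $(p,q)\in X\times X$ satisfies $f(p)=g(q)$.

We check transversality at this pair. In the first family, varying $h$ at the impulse produces all vectors on the window ending at $0$. Varying $\alpha$ produces the impulses at $p_1,\dots,p_{S-1}$. In the second family we likewise obtain the window beginning at $0$ and the impulses at $p_S,\dots,p_{2S-2}$. These directions span $\mathbb R^{\Omega_0}$, which $\Psi$ maps onto $\mathbb R^{2n-1}$. The intersection is therefore transversal. Now (1) and (4) give $1\equiv0\pmod 2$, a contradiction.

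For the converse, the differences of elements of $\mathcal M_{S,F}$ form a semialgebraic cone of dimension at most $2n$. Its unit vectors form a set of dimension at most $2n-1$. The $2n\times N$ matrices annihilating any one of them have codimension $2n$. The noninjective matrices thus have measure zero. ∎

**Remark.** The theorem fails if the spikes are confined to multiples of $\Delta$. Take $F=4$ and $S$ even, and read each window as a quaternion. Differences of streams are then quaternionic vectors $(x_th-x'_th')_t$, and the set of differences is invariant under right multiplication. Its image in quaternionic projective space has real dimension at most $2n-4=2S+2$. A generic quaternionic matrix with $S/2+1$ rows therefore annihilates no nonzero difference. This gives injectivity with $2S+4=2n-2$ real measurements.

## V. EFFICIENT RECOVERY OF PULSE STREAMS

**Theorem 2.** *Fix $0<\varepsilon\le1$, and suppose that $M=\lfloor(2+\varepsilon)(S+F-1)\rfloor$ is at most $N$. There is a random integer $M\times N$ matrix $\Phi$, with entries of $N^{O(1/\varepsilon^2)}$ bits, for which the following holds with probability at least $1-N^{-n}$.*

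*For every $z\in\mathcal D_{S,F}$ with $\|z\|_\infty\le1$, every rational $\nu\in(0,1)$, and every rational $y$ with $\|y-\Phi z\|_\infty\le\nu$, Algorithm 1 returns $\hat z$ with*
$$\|\hat z-z\|_\infty\le\nu .$$
*The algorithm is deterministic. Its running time is polynomial in $N^{1/\varepsilon^2}$ and the bit length of $(y,\nu)$.*

If $M>N$, one can simply read all the samples. In Theorem 2 the signal is an arbitrary real stream and the matrix does not depend on $\nu$, so $\Phi$ is injective on $\mathcal D_{S,F}$. Because its entries are large, absolute accuracy $\nu$ requires $N^{O(1/\varepsilon^2)}+\log(1/\nu)$ bits per measurement.

The decoder repeatedly halves a weighted error. In each round it predicts samples from products and ratios of better-known samples, without knowing which of these relations are true. It treats doubtful samples as erasures and uses Lemma 1 to correct the remaining errors. The cost of a round splits into two counts, each at most $(1+\varepsilon/2)n$. One counts numerical coincidences between the signal and the weights. The other counts the edges of a graph that is nearly a forest.

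### A. The measurement matrix

For a sufficiently large absolute constant $C_0$, set
$$D=\lceil8/\varepsilon\rceil,\qquad R=N^{\lceil C_0D/\varepsilon\rceil},\qquad \Lambda=64DN^{6M},\qquad \beta=4D/\Lambda .$$
Draw $\xi_0,\dots,\xi_{N-1}$ independently and uniformly from $\{1,\dots,R\}$. Define
$$\psi_t=2Rt^2+\xi_t,\qquad w_t=\Lambda^{\psi_t},\qquad W=\operatorname{diag}(w_t),\qquad \Phi=VW.$$

Every second difference of $\psi$ is at least $2R+2\ge6$. Summing second differences gives
$$w_{t+s}\,w_{t'+s'}\ge\Lambda^6\,w_{t+s'}\,w_{t'+s} \tag{5}$$
whenever $0\le t<t'$, $0\le s<s'$ and $t'+s'<N$.

### B. Coincidences between signal and weights

A *monomial* is an expression $\mu(v)=\prod_sv_s^{e_s}$ with integer exponents satisfying $\sum_s|e_s|\le D$. The empty product is allowed. There are at most $(2N+1)^D\le N^{3D}$ monomials. A *test function* is a monomial or a difference of two monomials. A *$t$-weight* is $w_t$ multiplied by a monomial in $w_0,\dots,w_{t-1}$.

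Call position $t$ *resonant* for $z$ if some test function $f$, defined at $z$, and some $t$-weight $\omega$ satisfy
$$\Lambda^{-3D}\le|f(z)|\,\omega\le\Lambda^{3D}. \tag{6}$$

**Lemma 3.** *With probability at least $1-N^{-n}$, every $z\in\mathcal M_{S,F}$ has at most $(1+\varepsilon/2)n$ resonant positions.*

*Proof.* Put $J=6DRN^2$. Since $\psi_t\le3RN^2$, condition (6) forces $\big|\log_\Lambda|f(z)|\big|<J$.

The *profile* of $z$ lists, for each test function $f$, the integer $\lfloor\log_\Lambda|f(z)|\rfloor$ if it exists and lies in $[-J,J]$. Otherwise the entry is blank. The set of possible profiles does not depend on $\xi$.

We first count profiles. There are at most $N^{S+F}\le N^{2n}$ choices of spike and tap positions. For each choice, normalize one spike amplitude to $1$. The samples are then polynomials of degree at most two in $n$ parameters. Each test function is a quotient $P/Q$ of polynomials of degree at most $4D$, where $Q$ is the product of its denominators. Its entry in the profile is determined by the signs of
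$$Q\qquad\text{and}\qquad P^2-\Lambda^{2j}Q^2\quad(-J\le j\le J+1).$$
There are at most $N^{7D}$ test functions. By (2), the number of profiles is at most $(N^{O(D)}R)^n$, with an absolute implied constant.

Fix a profile. Call $t$ *eligible* if $|j+\log_\Lambda\omega|\le3D+1$ for some nonblank entry $j$ and some $t$-weight $\omega$. For any signal with this profile, every resonant position is eligible.

Each $\log_\Lambda\omega$ equals $\xi_t$ plus a function of $\xi_0,\dots,\xi_{t-1}$. Thus the eligibility of $t$ depends only on $\xi_0,\dots,\xi_t$. Conditionally on the earlier variables, its probability is at most $N^{10D}(6D+3)/R$.

Let $k=\lfloor(1+\varepsilon/2)n\rfloor+1\le3n$. A union bound over profiles and over sets of $k$ positions bounds the failure probability by
$$(N^{O(D)}R)^n\,N^k\,(N^{O(D)}/R)^k\le N^{O(Dn)}R^{-\varepsilon n/2}.$$
This is at most $N^{-n}$ when $C_0$ is large enough. ∎

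From now on, assume the conclusion of Lemma 3.

### C. The algorithm

Each round starts from an estimate $a$ with $\|W(a-z)\|_\infty\le\eta$. The models are closed under scaling, so we describe and analyze a round with $\eta=1$. Put
$$A_t=w_t|a_t|,\qquad u_t=w_t|z_t|.$$
Then $|A_t-u_t|\le1$. Call $t$ *heavy* if $A_t\ge\Lambda$, and *light* otherwise.

A *prediction* for a heavy position $t$ is a value $\mu(a)$ such that the monomial $\mu$ involves only positions $s$ with $A_s\ge\Lambda A_t$, and
$$w_t|\mu(a)-a_t|\le2 .$$
Let $L$ be the set of heavy positions that have no prediction.

A position $t$ is *flagged* if at least one of the following holds.

- **(a)** We have $\Lambda^{-2D}\le|\mu(a)|\,\omega\le\Lambda^{2D}$ for some monomial $\mu$ in the heavy samples and some $t$-weight $\omega$.
- **(b)** Two predictions for $t$ differ by more than $3\beta/w_t$.

Let $U$ be the set of flagged positions. The decoder finds $L$ and $U$ by examining $N^{O(D)}$ expressions.

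**Algorithm 1**

```
Inputs: weights w, measurements y, accuracy ν.
Output: estimate of z.

a ← 0;  η ← max_t w_t
while 4βη ≥ ν do
  1. a ← a/η;  y' ← y/η                          {normalize}
  2. compute the predictions and the sets L, U
  3. b_t ← 0               if t is light         {predict}
     b_t ← a_t             if t is in L
     b_t ← any prediction  otherwise
  4. r̂ ← Lemma 1 applied to y' − Φb, E = L ∪ U   {correct}
  5. a ← b + W⁻¹ r̂
  6. round each w_t a_t to the nearest multiple of 1/2
  7. a ← ηa;  η ← η/2
end while
return a
```

### D. Analysis

We first bound the error of a prediction. Suppose that $\mu$ involves only positions with $A_s\ge\tau\ge\Lambda$. Each ratio $z_s/a_s$ is then within $1/\tau$ of $1$. Since $\Lambda\ge64D$,
$$\left|\frac{\mu(z)}{\mu(a)}-1\right|\le\frac{2D}{\tau},\qquad \left|\frac{\mu(a)}{\mu(z)}-1\right|\le\frac{2D}{\tau}. \tag{7}$$
Taking $\tau=\Lambda A_t$ gives two facts about a heavy position $t$.

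- **(P1)** Every prediction $\mu(a)$ for $t$ satisfies $w_t|\mu(a)-\mu(z)|\le\beta$. This follows from $w_t|\mu(a)|\le2A_t$.
- **(P2)** Suppose that $z_t=\mu(z)$, where $\mu$ involves only positions with $A_s\ge\Lambda A_t$. Then $w_t|\mu(a)-z_t|\le\beta$, because $u_t\le2A_t$. In particular, $\mu(a)$ is a prediction for $t$.

Let $E=L\cup U$, and define the set of errors by
$$B=\{t\notin E:\ w_t|z_t-b_t|>4\beta\}.$$
A light position $t\in B$ satisfies
$$\Lambda^{-1}\le u_t\le2\Lambda. \tag{8}$$
Put $G=(L\setminus U)\cup B$. The cost in Lemma 1 splits as
$$|E|+2|B|=\big(|U|+|B|\big)+|G|. \tag{9}$$

**Lemma 4.** $|U|+|B|\le(1+\varepsilon/2)n$.

*Proof.* The sets $U$ and $B$ are disjoint. By Lemma 3, it suffices to show that all their elements are resonant.

If $t$ is flagged by (a), then (7) shows that replacing $a$ by $z$ changes $|\mu|$ by a factor of at most $2$. So (6) holds.

If $t$ is flagged by (b), let $\mu(a)$ and $\mu'(a)$ be the two predictions. Their weighted difference lies in $(3\beta,4]$. By (P1), $\beta\le w_t|\mu(z)-\mu'(z)|\le5$.

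If $t\in B$ is heavy, then $b_t$ is a prediction $\mu(a)$ and $4\beta<w_t|z_t-b_t|\le3$. By (P1), $3\beta\le w_t|z_t-\mu(z)|\le4$.

If $t\in B$ is light, use (8) with $f(z)=z_t$.

In the last three cases (6) holds with $\omega=w_t$, since $\beta\ge\Lambda^{-1}$. ∎

**Lemma 5.** $|G|\le(1+\varepsilon/2)n$.

*Proof.* Every $t\in G$ is unflagged and has $u_t\ge\Lambda^{-1}$. In particular, $G$ is a set of edges in the bipartite graph of $z$.

Call a cycle $C$ of that graph *admissible* if it contains an edge $e\in G$ such that
$$u_g\ge u_e\quad(g\in C),\qquad u_g\ge\Lambda^3u_e\quad(g\in C\setminus G).$$
Every cycle contained in $G$ is admissible. In an admissible cycle, the edges outside $G$ have $u_g\ge\Lambda^2$ and are therefore heavy.

*Step 1: no admissible cycle has length at most $D$.* Let $C$ be such a cycle, and let $C'$ be its set of light edges.

Suppose first that $C'$ is nonempty. Then $C'\subseteq B$. Let $t$ be its largest position, and choose the signs in (3) so that $\sigma_t=1$. We obtain
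$$\prod_{s\in C'}u_s^{\sigma_s}=\prod_{s\in C'}w_s^{\sigma_s}\cdot\Big|\prod_{s\in C\setminus C'}z_s^{-\sigma_s}\Big|.$$
By (8), the left side lies between $(2\Lambda)^{-D}$ and $(2\Lambda)^D$. On the right, the first factor is a $t$-weight and the second is the absolute value of a monomial in heavy samples. Replacing $z$ by $a$ changes the second factor by a factor of at most $2$. Thus $t$ is flagged by (a), a contradiction.

Suppose now that all edges of $C$ are heavy. We claim that $A_g\ge\Lambda A_e$ for each $g\in C\setminus\{e\}$. For $g\notin G$, this follows from $u_g\ge\Lambda^3u_e$. For $g\in G$, the inequality $u_g\ge u_e$ gives $A_g/A_e\ge1/2$. If this ratio were at most $\Lambda^{2D}$, rule (a) would flag the larger of the positions $g$ and $e$. This proves the claim.

Identity (3) writes $z_e$ as a monomial in the other samples of $C$. By the claim and (P2), $e$ has a prediction with weighted error at most $\beta$. So $e\notin L$, and hence $e\in B$. Since $e$ is unflagged, $b_e$ differs from that prediction by at most $3\beta/w_e$. Therefore $w_e|z_e-b_e|\le4\beta$, contradicting $e\in B$.

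*Step 2: an admissible cycle of length greater than $8$ that avoids the wrapping spike can be shortened.* Call two edges of the cycle *far* if their distance in its cyclic order is at least $3$. Far edges share no vertex, and no edge of the cycle joins them. We claim that some far pair *crosses*, meaning that it has the form $(i,j'),(i',j)$ with $i<i'$ and $j<j'$.

Otherwise, in every far pair, one edge lies strictly below the other in both coordinates. The first, fourth and seventh edges are pairwise far, so they form a chain. Let $g$ be its middle element. The edges far from $g$ form a path, and this path contains an edge below $g$ and an edge above $g$. It thus contains two consecutive edges on opposite sides of $g$. Such edges cannot share a vertex, which proves the claim.

For a far crossing pair, both $(i,j)$ and $(i',j')$ are chords of the cycle. The product of their sample values equals that of the crossing pair. Neither spike wraps, so (5) gives
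$$u_{(i,j)}\,u_{(i',j')}\ge\Lambda^6\,u_{(i,j')}\,u_{(i',j)}\ge\Lambda^6u_e^2 .$$
One of the chords therefore has $u\ge\Lambda^3u_e$. It divides the cycle into two shorter cycles. The one containing $e$ is admissible and still avoids the wrapping spike.

*Step 3: counting.* Since $D\ge8$, Steps 1 and 2 show that $G$ has no cycle avoiding the wrapping spike. If no spike wraps, then $G$ is a forest and $|G|\le n$.

Otherwise, delete the wrapping spike. What remains is a forest with $c$ components, including isolated vertices, and at most $n-c$ edges. Suppose that a component has $m$ edges and contains $k\ge2$ neighbors of the deleted spike in $G$. By Step 1, these neighbors are pairwise at distance at least $D-1$ in the component. A closed walk that uses each edge of the component twice visits all of them, so $k(D-1)\le2m$.

Thus every component contains at most $1+2m/(D-1)$ such neighbors. Summing over the components,
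$$|G|\le(n-c)+c+\frac{2n}{D-1}\le(1+\varepsilon/2)n. \qquad ∎$$

*Proof of Theorem 2.* The invariant $\|W(a-z)\|_\infty\le\eta$ holds initially. Consider one normalized round. By (9) and Lemmas 4 and 5, the integer $|E|+2|B|$ is at most $M$.

The vector $r=W(z-b)$ is bounded by $4\beta$ outside $E\cup B$. The loop condition gives
$$\|y'-\Phi b-Vr\|_\infty\le\nu/\eta\le4\beta.$$
Lemma 1 now yields
$$\|\hat r-r\|_\infty\le4\beta N^{6M}=\tfrac14 .$$
Rounding adds at most $1/4$. The invariant therefore holds with $\eta/2$ in place of $\eta$.

At termination, $\eta<\nu/(4\beta)\le\Lambda\nu$. All weights are at least $\Lambda$, so $\|a-z\|_\infty\le\nu$.

The weights have $N^{O(1/\varepsilon^2)}$ bits, and there are $N^{O(1/\varepsilon^2)}+O(\log(1/\nu))$ rounds. At the start of each round, $Wa/\eta$ is an integer vector with entries bounded by $1+\max_tw_t/\eta$. Bit lengths therefore stay polynomial. Each round evaluates $N^{O(D)}$ expressions and calls Lemma 1 once. ∎

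## VI. MODEL MISMATCH

Recorded pulses vary in shape, and one would like the recovery error to be proportional to that variation. Uniform $\ell_2$ guarantees of this kind are known to preclude substantial compression [18], [19]. For sparse signals, passing to the $\ell_1$ norm removes this obstruction [18]. For pulse streams, even the $\ell_1$ guarantee rules out additive scaling.

**Proposition 1.** *Fix $S$ separated windows of length $F$. Suppose that an $M\times N$ matrix $\Phi$ and an arbitrary decoder $\mathcal A$ satisfy*
$$\|v-\mathcal A(\Phi v)\|_1\le C\inf_{z\in\mathcal M^\Delta_{S,F}}\|v-z\|_1$$
*for every $v$ supported on these windows. Then $M\ge SF/(C+1)^2$.*

*Proof.* Restrict $\Phi$ to the $K=SF$ samples in the windows. By John's theorem [20], its range has a Euclidean norm $|\cdot|$ in which the image of the unit $\ell_1$ ball lies between the balls of radii $M^{-1/2}$ and $1$.

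Choose the spike amplitudes and pulse taps as independent random signs. The resulting stream satisfies $\|z\|_1=K$ and
$$\mathbb E|\Phi z|^2=\sum_t|\phi_t|^2\le K.$$
For some such $z$, there is therefore a vector $v$ on the windows with $\Phi v=\Phi z$ and $\|v\|_1\le\sqrt{MK}$. The decoder must return $z$ on this input. Since the zero signal belongs to the model,
$$K-\|v\|_1\le\|v-z\|_1\le C\|v\|_1.$$
Hence $K\le(C+1)\sqrt{MK}$. ∎

## VII. CONCLUSIONS

For separated pulse streams with $N\ge25S^3\Delta$, the classical count $2K$ is replaced by exactly $2(S+F-1)$. With high-precision measurements, a polynomial-time decoder comes within any fixed factor greater than one of this number. Uniform constant-factor $\ell_1$ robustness to pulse shape requires order $SF$ measurements.

We have not shown that polynomial-time recovery is possible with exactly $2(S+F-1)$ rows. Our decoder does not cover colliding pulses, and we do not know how far its precision requirement can be reduced at this sampling rate.
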